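# The Price of Continuity for Barycenters and Geodesics of Time-varying Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much Fréchet energy must be given up for an average of time-varying persistence diagrams (TVPDs) to depend continuously on its inputs, under the Continuous Edit Distance (CED) of Tchitchek, Kissi and Tierny. For TVPDs with $N$ subdivisions and $M$ frames, the best approximation ratio of a continuous, order-independent averaging rule is $\min\{M,N^2\}$, up to a factor $O(\log^2M)$. The lower bound already holds for two inputs whose diagrams have a single point. When $M\ge N^2$, every such rule sends some sample of vanishing diameter to an average at constant distance from it. For inputs of total variation at most $V$, with $1\le V\le\sqrt N$, the best ratio is exactly of order $V^2$. Finally, CED geodesics cannot be chosen continuously, even up to a constant factor in length.

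**Index Terms**—Topological data analysis, time-varying data, edit distance, Fréchet mean, Borsuk–Ulam theorem.

## I. Introduction

Simulations often produce ensembles of time-varying data. Topological data analysis summarizes each time step by a persistence diagram, and thus each member of an ensemble by a TVPD. Summarizing the ensemble then calls for an average of TVPDs.

For this purpose, Tchitchek, Kissi and Tierny [1] introduced the CED. It cuts TVPDs into subdivisions of duration $\Delta$, which are substituted, deleted or inserted. They construct geodesics, use them to decrease the Fréchet energy, and recommend taking $\Delta$ as small as possible.

However, a representative used in an analysis pipeline should not jump when the data change slightly. Exact barycenters can jump, since optimal assignments can be tied. One may hope that smoothing such ties costs only a constant factor in energy. We therefore ask: *how close to optimal can an average be, if it depends continuously on its inputs and not on their order?*

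This paper shows that the loss is polynomial in $1/\Delta$, and determines it up to logarithmic factors. To see the cause, take a pattern $u$ lasting one subdivision, and let one persistence pair oscillate according to $u,-u,u,\dots$ or $-u,u,-u,\dots$. These two TVPDs differ by a shift of one step, so a good average must follow one of the two phases over long stretches. But negating $u$ only swaps the inputs. When $u$ ranges over a sphere of high dimension, some pattern leaves the rule undecided in all time windows at once.

### A. Related work

Two lines of work are relevant.

**(i) Topological methods:** Fréchet means of diagrams [2] can be non-unique and discontinuous. Munch et al. [3], whose motivation is closest to ours, restore continuity by returning a probability distribution on diagrams. The discontinuity they address comes from competing matchings between points, and is absent from our one-point examples.

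Aumann [4], Eckmann [5], and Chichilnisky and Heal [6] study which spaces admit continuous symmetric means. Topological obstructions also appear in recent work on uniqueness of Fréchet means [7] and on continuous canonicalization [8]. Our examples lie in a convex family, on which the pointwise mean is continuous and symmetric. The obstruction here concerns the quality of a mean rather than its existence.

**(ii) Elastic dissimilarities:** The CED extends the edit distance with real penalty [9]. For related distances, exact means and their hardness are studied in [10]–[12], and smoothed objectives are used for averaging in [13], [14]. We know of no earlier bound on the approximation ratio forced by continuity for any of these distances.

Our proofs borrow several ideas. Partitions of an interval are parametrized by a sphere, as in Hobby and Rice [15]. Continuous distributions on matchings appear in [3]. Two disjoint cheap alignments force a string to be compressible, a principle used by Cassis, Kociumaka and Wellnitz [16]. Our sampling step is an $\varepsilon$-net argument [17]. The adversary for geodesics imitates the one for metrical task systems [18].

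### B. Contributions

- *A lower bound for continuous barycenters:* Every continuous symmetric rule has ratio $\Omega(\min\{M,N^2\})$, for any fixed number $n\ge2$ of inputs and any gap penalty.
- *A nearly optimal rule:* We construct a rule of ratio $O(\min\{M\log^2M,N^2\})$, whose output contains only observed diagrams.
- *A sharp law for inputs of bounded variation:* The best ratio is $\Theta(V^2)$ when $1\le V\le\sqrt N$.
- *A lower bound for continuous geodesics:* Every continuous choice of paths loses a factor $\Omega(\log N)$ in length, and a polynomial factor if it is reversible.

## II. Preliminaries

We fix $n\ge2$, $p\ge1$, $R\ge8$, $T>0$, $\alpha\in(0,1)$ and $\beta\in(0,1]$. The positive constants $c,C$ depend only on these parameters and may change from line to line. We write $[N]=\{1,\dots,N\}$.

### A. Input data

Let $(\mathcal D,W_2)$ be the space of persistence diagrams with the 2-Wasserstein distance and Euclidean ground metric. Put $|X|=W_2(X,\varnothing)$.

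Let $\mathcal K$ be the set of diagrams $X$ with at most $p$ points, all in $[0,R]^2$, and with $|X|\ge1$. It is a closed subset of a Lipschitz image of a compact subset of $\mathbb R^{2p}$. Hence it is compact, and has $\varepsilon$-nets of size at most $(C/\varepsilon)^{2p}$ for $\varepsilon\le1$.

Cut $[0,T)$ into $N\ge2$ intervals of length $\Delta=T/N$, and each of these into $r\ge1$ equal *frames*. There are $M=Nr$ frames. Our inputs form the class $\mathcal P\cong\mathcal K^M$ of maps $[0,T)\to\mathcal K$ that are constant on frames. These are piecewise-constant TVPDs in the sense of [1], with $\eta=\Delta/r$.

The *variation* of an input is the sum of the $W_2$ distances between consecutive frames. Let $\mathcal P_V\subset\mathcal P$ be the class of inputs of variation at most $V$.

### B. Metric for TVPDs

A *subdivision* $s$ is a bounded measurable map from an interval of length $\Delta$, starting at time $t(s)$, to $\mathcal D\setminus\{\varnothing\}$. We rescale that interval to $[0,1]$ and set
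$$d(s,s')=\int_0^1W_2(s(x),s'(x))\,dx,\qquad |s|=\int_0^1|s(x)|\,dx .$$
We call $|s|$ the *norm* of $s$. The space $\mathcal S^\Delta$ of TVPDs consists of finite sequences of subdivisions on disjoint, increasing intervals. Gaps are allowed.

An *assignment* $f$ from $P$ to $Q$ is a strictly increasing partial map between their indices. With the empty diagram as reference, the distance of [1] is
$$\mathrm{CED}(P,Q)=(1-\alpha)\Delta\min_f\Big\{\sum_{f(i)=j}\Big[d(P_i,Q_j)+\tfrac{\alpha}{1-\alpha}|t(P_i)-t(Q_j)|\Big]+\beta\sum_{s\text{ unmatched}}|s|\Big\},$$
where unmatched subdivisions are counted on both sides. It is a metric [1, Thm. B.10]. Put $\overline{\mathrm{CED}}=\mathrm{CED}/((1-\alpha)\beta\Delta)$. An optimal assignment satisfies
$$\sum_{f(i)=j}d(P_i,Q_j)+\sum_{s\text{ unmatched}}|s|\le\overline{\mathrm{CED}}(P,Q).\tag{1}$$

### C. Unit-cost assignments

For measurable $P,Q:[0,T)\to\mathcal K$, let $\mathrm{cost}(f)$ be $\sum_{f(i)=j}d(P_i,Q_j)$ plus the number of unmatched subdivisions. Let $\mathrm{ed}(P,Q)$ be the least cost, and let $\ell(P,Q)=\sum_id(P_i,Q_i)$ be the cost of the identity. Then $\mathrm{ed}\le\ell$, with equality if $\mathrm{ed}<1$.

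The offset $f(i)-i$ is the difference between the numbers of earlier unmatched subdivisions on the two sides. Thus $|f(i)-i|\le\mathrm{cost}(f)$, and the time shifts of $f$ sum to at most $T\,\mathrm{cost}(f)$. Since all norms lie in $[1,C]$,
$$c\Delta\,\mathrm{ed}\le\mathrm{CED}\le C\Delta\,\mathrm{ed}.\tag{2}$$

Finally, if $f,f'$ have the same source, then $\mathrm{cost}(f'\circ f^{-1})\le\mathrm{cost}(f)+\mathrm{cost}(f')$. This follows from the triangle inequality, charging each unmatched subdivision to itself or to its partner in the source.

## III. Continuous choice of barycenters

This section states the main results and describes the two constructions behind them. Proofs are given in Appendix B.

### A. Definition and overview

The Fréchet energy of $Y\in\mathcal S^\Delta$ for a sample $(P^1,\dots,P^n)$ is $\mathcal E(Y)=\sum_a\mathrm{CED}(Y,P^a)^2$. By the triangle inequality, and by testing $Y=P^1$,
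$$\tfrac12\max_{a,b}\mathrm{CED}(P^a,P^b)^2\le\inf\mathcal E\le n\max_{a,b}\mathrm{CED}(P^a,P^b)^2.\tag{3}$$

An *averaging rule* on a class $\mathcal Q\subset\mathcal P$ is a map $\mathfrak m:\mathcal Q^n\to\mathcal S^\Delta$ that is CED-continuous and invariant under permutations of its arguments. Its output may have any number of subdivisions, at any times. Its *ratio* is the least $\rho$ such that the output has energy at most $\rho\inf\mathcal E$ for every sample. The *price of continuity* $\rho(\mathcal Q)$ is the infimum of these ratios.

Both requirements matter. Returning the first input is continuous, and returning the least input in a fixed total order is symmetric. By (3), each has ratio at most $2n$.

**Theorem 1.** *For all $N\ge2$ and $r\ge1$,*
$$c\min\{M,N^2\}\le\rho(\mathcal P)\le C\min\{M\log^2M,\,N^2\}.$$
*Moreover, if $r\ge N\ge36$, every averaging rule has a sample of diameter at most $C\Delta$ whose average is at distance at least $c$ from every input.*

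All inputs are within distance $C$ of each other. On that last sample, the rule is therefore no better, up to a constant, than one that ignores the data.

**Theorem 2.** *For $1\le V\le\sqrt N$ and all $r\ge1$, we have $cV^2\le\rho(\mathcal P_V)\le CV^2$.*

### B. Construction of hard samples

Identify the plane with $\mathbb C$. For $|v|\le1$, let $X_v\in\mathcal K$ be the diagram with the single point $2+7\mathrm i+v$. Then
$$2\le|X_v|\le5,\qquad W_2(X_v,X_{v'})=|v-v'|.$$
Put $\omega=e^{2\pi\mathrm i/n}$. Choose integers $k,L$ and an amplitude $\varepsilon$ with
$$1\le k\le\lceil r/2\rceil,\qquad 1\le L\le N/4,\qquad 3\le kL\le N,\qquad 0<\varepsilon\le1/L.\tag{4}$$

*1) Patterns.* A unit vector $\zeta\in\mathbb C^k$ lists the coefficients of a nonzero polynomial $q_\zeta$ of degree less than $k$. At least $\lceil r/2\rceil$ of the numbers $|q_\zeta(1)|,\dots,|q_\zeta(r)|$ are nonzero. Let $\kappa(\zeta)>0$ be the $\lceil r/2\rceil$-th largest. Define $u(\zeta):[0,1]\to\mathbb C$ to equal
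$$q_\zeta(x)\big/\max\{|q_\zeta(x)|,\kappa(\zeta)\}$$
on the $x$-th frame. The map $u$ is continuous, with $u(\omega\zeta)=\omega u(\zeta)$, $\|u(\zeta)\|_\infty\le1$ and $\|u(\zeta)\|_2^2\ge\frac12$. When $k=1$, each pattern is constant.

*2) Envelopes.* Let $z=(z_1,\dots,z_L)$ be a unit vector of $(\mathbb C^k)^L$. Cut $[0,N]$ into consecutive intervals of lengths $N|z_1|^2,\dots,N|z_L|^2$. Let $\Phi_z(y)$ be the pattern $u(z_l/|z_l|)$ for $y$ in the $l$-th interval, and $0$ outside $[0,N]$. Intervals of length zero are omitted. For real $\nu$, put
$$U_z(\nu)=\int_{\nu-1}^{\nu}\Phi_z(y)\,dy .$$
This is jointly continuous in $(z,\nu)$, since the contribution of $z_l$ tends to zero with $z_l$. Also, $U_{\omega z}=\omega U_z$ and $\|U_z(\nu)\|_\infty\le1$.

*3) Samples.* Let $P_z\in\mathcal P$ have $j$-th subdivision $x\mapsto X_{v(x)}$, where $v=\varepsilon\omega^jU_z(j)$. We consider the sample
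$$\mathbf P_z=(P_z,P_{\omega z},\dots,P_{\omega^{n-1}z}).$$
It has diameter at most $C\Delta$ (Appendix B.2). Yet, for every rule, some $z$ gives an average at distance at least $c\Delta\min\{\varepsilon N,kL\}$ from each input (Appendix B.3).

### C. Construction of a nearly optimal rule

The rule copies one input at a time and switches between inputs only rarely. The choice is driven by short signatures, which can coincide only for inputs that are close without any alignment. For a sample, put $\delta=\max_{a,b}\mathrm{ed}(P^a,P^b)$.

*1) Sampled frames.* For $X\in\mathcal K$, let $\Theta(X)\in\mathbb R^{4p}$ list the real and imaginary parts of
$$\sum_{x\in X}(\operatorname{Im}x-\operatorname{Re}x)\,x^l,\qquad 0\le l<2p.$$
The map $\Theta$ is continuous, since the weights vanish on the diagonal. It is injective because, by the Vandermonde determinant, a signed measure with at most $2p$ atoms vanishes if its first $2p$ moments do. We evaluate $\Theta$ on a fixed set $S$ of at most $\lceil\sqrt M\log M\rceil$ frames, given by Appendix B.5.

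*2) Expected ranks.* A *star* $\sigma$ consists of an index $a_0$ and assignments $f_a$ from $P^{a_0}$ to $P^a$, for $a\in[n]$. Give it probability proportional to
$$\max\Big\{0,\ n\delta+1-\sum_a\mathrm{cost}(f_a)\Big\}.$$
Some star has total cost at most $n\delta$, so this distribution is well defined and continuous in the sample.

Cut $[N]$ into blocks of length $w=\lceil\sqrt N\rceil$, the last possibly shorter. For a block $J$ with first index $i$, let $g_a=f_a(i)-i$, or $g_a=0$ if $f_a(i)$ is undefined. Let $\mathrm{rk}_a(\sigma,J)=\#\{b:g_b<g_a\}$.

The *signature* $\Psi_a\in\mathbb R^K$ lists the values of $\Theta\circ P^a$ on $S$ and the expectations of $\mathrm{rk}_a(\sigma,J)$ for all blocks. Thus $K\le C\sqrt M\log M$. Signatures are continuous in the sample, and are permuted along with the inputs.

*3) Selection.* For a small $\theta>0$ independent of the sample, give input $a$ the score
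$$\sum_{l=1}^{K}\Psi_{a,l}\,t^l+\theta\sum_{l=1}^{4p}\Theta_l(P^a(t))\,t^{K+l}\tag{5}$$
at time $t$. The output at time $t$ is the diagram of an input with the highest score. This defines an averaging rule of ratio $O(M\log^2M)$ (Appendices B.4 and B.6). With empty signatures, that is $K=0$, it has ratio $O(N^2)$ on $\mathcal P$ and $O(V^2)$ on $\mathcal P_V$.

## IV. Continuous choice of geodesics

An *interpolation scheme* is a continuous map $\Gamma:\mathcal P^2\times[0,1]\to\mathcal S^\Delta$ with $\Gamma(P,Q,0)=P$ and $\Gamma(P,Q,1)=Q$. Its *stretch* is the least $\rho$ such that every path $\Gamma(P,Q,\cdot)$ has length at most $\rho\,\mathrm{CED}(P,Q)$. It is *reversible* if $\Gamma(P,Q,\tau)=\Gamma(Q,P,1-\tau)$.

**Theorem 3.** *Every interpolation scheme has stretch at least $c\log N$. Every reversible one has stretch at least $c\min\{\sqrt M,N\}$.*

The reversible case follows by taking midpoints. Without symmetry, a different argument is needed. A short path induces an assignment, to which an adversary responds by making the offsets of that assignment expensive. Brouwer's theorem gives a pair of inputs that is the response to its own path (Appendix B.7).

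## V. Discussion

### A. Consequences

For the setting $\eta=\Delta$ used in [1], the price of continuity lies between $cN$ and $CN\log^2N$.

The lower bound assumes nothing about running time. It covers, for instance, continuous permutation-invariant networks, and any fixed number of continuous symmetric descent steps from a continuous symmetric initialization. The solvers of [1] are randomized, so they are not averaging rules in our sense.

When $r\ge N$, or on $\mathcal P_V$ with $1\le V\le\sqrt N$, a rule that computes no alignment is already optimal up to a constant.

### B. Limitations

A logarithmic gap remains in Theorem 1 when $r\ll N$, and we prove no upper bounds matching Theorem 3. The results are worst-case, and the constants depend on $n$.

The upper bounds use boundedly many points per diagram, and diagrams bounded away from $\varnothing$. Our rule is an existence result. It sums over exponentially many stars, may switch inputs inside a frame, and comes with no useful modulus of continuity.

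## VI. Conclusion

We determined, up to logarithmic factors, the energy that must be given up to average TVPDs continuously. Neither barycenters nor geodesics of the CED have continuous constant-factor substitutes as $\Delta\to0$. It remains to remove the logarithms from Theorem 1, to find an efficient rule of nearly optimal ratio, and to decide whether stretch $O(\log N)$ is achievable.

## References

[1] S. Tchitchek, M. Kissi, J. Tierny, "Continuous edit distance, geodesics and barycenters of time-varying persistence diagrams," arXiv:2512.12939, 2025.

[2] K. Turner, Y. Mileyko, S. Mukherjee, J. Harer, "Fréchet means for distributions of persistence diagrams," *Discrete Comput. Geom.* 52, 2014.

[3] E. Munch, K. Turner, P. Bendich, S. Mukherjee, J. Mattingly, J. Harer, "Probabilistic Fréchet means for time varying persistence diagrams," *Electron. J. Stat.* 9, 2015.

[4] G. Aumann, "Über Räume mit Mittelbildungen," *Math. Ann.* 119, 1944.

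[5] B. Eckmann, "Räume mit Mittelbildungen," *Comment. Math. Helv.* 28, 1954.

[6] G. Chichilnisky, G. Heal, "Necessary and sufficient conditions for a resolution of the social choice paradox," *J. Econ. Theory* 31, 1983.

[7] S. Huckemann, A. Lytchak, "Dense uniqueness and dense nonuniqueness of Fréchet means," arXiv:2610.11946, 2026.

[8] N. Dym, H. Lawrence, J. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," *ICML*, 2024.

[9] L. Chen, R. Ng, "On the marriage of Lp-norms and edit distance," *VLDB*, 2004.

[10] M. Brill, T. Fluschnik, V. Froese, B. Jain, R. Niedermeier, D. Schultz, "Exact mean computation in dynamic time warping spaces," arXiv:1710.08937, 2017.

[11] K. Buchin, A. Driemel, M. Struijs, "On the hardness of computing an average curve," arXiv:1902.08053, 2019.

[12] J. Holznigenkemper, C. Komusiewicz, B. Seeger, "On computing exact means of time series using the move-split-merge metric," arXiv:2209.14197, 2022.

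[13] M. Cuturi, M. Blondel, "Soft-DTW: a differentiable loss function for time-series," *ICML*, 2017.

[14] C. Holder, A. Bagnall, "Soft-MSM: differentiable context-aware elastic alignment for time series," arXiv:2605.00069, 2026.

[15] C. Hobby, J. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.* 16, 1965.

[16] A. Cassis, T. Kociumaka, P. Wellnitz, "Optimal algorithms for bounded weighted edit distance," *FOCS*, 2023.

[17] D. Haussler, E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.* 2, 1987.

[18] A. Borodin, N. Linial, M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM* 39, 1992.

[19] A. Dold, "Simple proofs of some Borsuk–Ulam results," *Contemp. Math.* 19, 1983.

[20] E. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.* 40, 1934.

## Appendix A: Topological preliminaries

We use three classical results.

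- *Borsuk–Ulam theorem for finite groups* [19]. If a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$. In particular, a continuous map $F$ from the unit sphere of $\mathbb C^{K+1}$ to $\mathbb C^K$ with $F(\omega z)=\bar\omega F(z)$ has a zero.
- *Brouwer's theorem.* A continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.
- *McShane's theorem* [20]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

## Appendix B: Proofs

### Lower bound for barycenters

The index of a subdivision is not continuous for the CED, since subdivisions of tiny norm can be inserted before it. We therefore put $\chi(s)=\min\{1,|s|\}$, and define the *soft index* of $Y_i$ in $Y\in\mathcal S^\Delta$ as
$$\nu_i=\chi(Y_1)+\dots+\chi(Y_i).$$

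**Lemma B.1.** *Subdivisions matched by an optimal assignment between $Y$ and $Y'$ have soft indices at most $\overline{\mathrm{CED}}(Y,Y')$ apart. Distinct subdivisions of $Y$ of norm at least $1$ have soft indices at least $1$ apart.*

*Proof.* The first claim follows from (1), since $|\chi(s)-\chi(s')|\le d(s,s')$ and $\chi(s)\le|s|$. The second follows from the definition. ∎

**Lemma B.2.** *Under (4), every sample $\mathbf P_z$ has diameter at most $C\Delta$.*

*Proof.* Match subdivision $j$ of $P_{\omega z}$ to subdivision $j+1$ of $P_z$. The function $\Phi_z$ has total variation at most $2L$ in the supremum norm. Hence the cost is at most
$$2+\varepsilon\sum_j\|U_z(j+1)-U_z(j)\|_\infty\le2+2\varepsilon L\le4 .$$
Apply (2) and the triangle inequality. ∎

**Proposition B.3.** *Assume (4), and let $\mathfrak m$ be an averaging rule on a class containing all $P_z$. For some $z$, the average $\mathfrak m(\mathbf P_z)$ is at distance at least $c\Delta\min\{\varepsilon N,kL\}$ from every member of $\mathbf P_z$.*

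*Proof.* **Step 1: test functions.** The map $X_v\mapsto v$, $\varnothing\mapsto0$ is 1-Lipschitz. Extend its real and imaginary parts by McShane's theorem, and project onto the closed unit disc. This gives a 2-Lipschitz extension $G:\mathcal D\to\mathbb C$ with $|G|\le1$. For subdivisions,
$$\|G\circ s-G\circ s'\|_1\le2d(s,s'),\qquad\|G\circ s\|_1\le2\chi(s).\tag{6}$$

Let $K=kL-1\ge2$ and $w=2N/(K-1)\ge1$. For $0\le q<K$, let $\psi_q(\nu)=\max\{0,1-|\nu/w-q|\}$. These functions sum to $1$ on $[0,2N]$ and to at most $1$ elsewhere. At most two are nonzero at any point.

With $e(\nu)=e^{2\pi\mathrm i\nu/n}$ and $\langle\varphi,\varphi'\rangle=\int_0^1\varphi\,\overline{\varphi'}$, define
$$F_q(Y,z)=\sum_i\psi_q(\nu_i)\,e(-\nu_i)\,\langle G\circ Y_i,\,U_z(\nu_i)\rangle .$$

This function is continuous. Indeed, let $(Y',z')\to(Y,z)$ and take optimal assignments. Each $Y_i$ has positive norm, so by (1) it is eventually matched. The term of its partner converges to the term of $Y_i$, by (6) and Lemma B.1. The unmatched subdivisions of $Y'$ contribute at most $2\overline{\mathrm{CED}}(Y,Y')$ in total.

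**Step 2: a common zero.** The sample $\mathbf P_{\omega z}$ is a permutation of $\mathbf P_z$, so the two have the same average. Hence the map $F(z)=(F_q(\mathfrak m(\mathbf P_z),z))_{q<K}$ satisfies $F(\omega z)=\bar\omega F(z)$. By the Borsuk–Ulam theorem it has a zero $z$.

Each $\omega^az$ is also a zero, so it suffices to bound the distance to $P_z$. Write
$$Y=\mathfrak m(\mathbf P_z),\quad P=P_z,\quad U=U_z,\quad B=\overline{\mathrm{CED}}(Y,P).$$
We may assume $B\le N/4$, since otherwise we are done.

**Step 3: offsets.** Fix an optimal assignment from $Y$ to $P$. Call a matched pair $(i,j)$, and its two indices, *close* if $d(Y_i,P_j)\le1$. By (1), each of the quantities
$$\sum_{(i,j)\text{ close}}d(Y_i,P_j),\qquad\sum_{i\text{ not close}}\chi(Y_i),\qquad\#\{j\text{ not close}\}\tag{7}$$
is at most $B$. For a close pair, $|Y_i|\ge|P_j|-1\ge1$, so $\chi(Y_i)=1$. Therefore $\nu_i=j+s_j$, where
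$$s_j=\sum_{i'<i,\ i'\text{ not close}}\chi(Y_{i'})-\#\{j'<j:\ j'\text{ not close}\}.$$
Both terms are nondecreasing in $j$ and lie in $[0,B]$. Thus $|s_j|\le B$, and $(s_j)$ has total variation at most $2B$ along the close indices.

**Step 4: the main terms are small.** Put
$$H_q=\varepsilon\sum_{j\text{ close}}\psi_q(j+s_j)\,e(-s_j)\,\|U(j)\|_2^2 .$$
We have $G\circ P_j=\varepsilon e(j)U(j)$ and $F_q(Y,z)=0$. So (6) and (7) give
$$\sum_q|H_q|=\sum_q|F_q(Y,z)-H_q|\le4B+\varepsilon\sum_{j\text{ close}}\|U(j+s_j)-U(j)\|_\infty .$$

Each term of the last sum is at most $2\min\{1,B\}$, because $U$ is 2-Lipschitz and bounded by $1$. It vanishes unless $[j-1-B,j+B]$ contains one of the at most $L+1$ jumps of $\Phi_z$. The sum is thus at most
$$(L+1)(2B+2)\cdot2\min\{1,B\}\le16LB.$$
Since $\varepsilon L\le1$, we obtain
$$\sum_q|H_q|\le20B.\tag{8}$$

**Step 5: the main terms cannot cancel.** The close indices $j$ with $\psi_q(j+s_j)>0$ are consecutive among the close indices. By Lemma B.1 there are at most $3w$ of them. Let $o_q$ be the oscillation of $s_j$ over these indices, or $0$ if there are none. Step 3 gives $\sum_qo_q\le4B$. As $e$ is $\pi$-Lipschitz,
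$$|H_q|\ge\varepsilon\sum_{j\text{ close}}\psi_q(j+s_j)\|U(j)\|_2^2-3\pi\varepsilon w\,o_q .$$

For all but at most $L$ indices $j\in[N]$, the function $U(j)$ is a single pattern, so $\|U(j)\|_2^2\ge\frac12$. At least $N-L-B\ge N/2$ such indices are close, and $j+s_j\in[0,2N]$ for each of them. Summing over $q$, and using (8) and $w\le4N/K$, gives
$$\frac{\varepsilon N}{4}\le20B+48\pi\frac{\varepsilon N}{K}B .$$
Hence $B\ge c\min\{\varepsilon N,kL\}$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Every ratio is at least $1$. We may therefore assume $N\ge36$, and $V\ge6$ in Theorem 2. By Lemma B.2 and (3), the samples $\mathbf P_z$ have $\inf\mathcal E\le C\Delta^2$. By Proposition B.3, the ratio is at least $c\min\{\varepsilon N,kL\}^2$.

For Theorem 1, take
$$k=\lceil\min\{r,N\}/2\rceil,\qquad L=\lfloor\sqrt{N/k}\rfloor,\qquad\varepsilon=1/L.\tag{9}$$
Then (4) holds, and $\min\{\varepsilon N,kL\}\ge\frac12\sqrt{Nk}\ge c\min\{\sqrt M,N\}$. For $r\ge N$, the distance in Proposition B.3 is at least $c\Delta N=cT$, which proves the last assertion.

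For Theorem 2, take $k=1$, $L=\lfloor V\rfloor$ and $\varepsilon=V/(2N)$. Again (4) holds. Each $P_z$ is constant on subdivisions, so its variation is at most $2\varepsilon N=V$. Finally, $\min\{\varepsilon N,kL\}\ge V/2$. ∎

### Upper bound for barycenters

**Proposition B.4.** *Let $\mathcal Q\subset\mathcal P$ be closed, $K\ge0$ and $\lambda\ge1$. Let $\Psi_1,\dots,\Psi_n:\mathcal Q^n\to\mathbb R^K$ be continuous maps that are permuted along with the inputs. Suppose that*
$$\delta\ge1\ \text{ and }\ \Psi_a=\Psi_b\quad\Longrightarrow\quad\ell(P^a,P^b)\le\lambda\delta .$$
*Then, for small $\theta>0$, the scores (5) define an averaging rule on $\mathcal Q$ of ratio at most $C(K+\lambda)^2$.*

*Proof.* On a frame, the difference of two scores is a polynomial in $t$. It vanishes identically only if the two inputs agree on that frame. So, for all but finitely many $t$, all inputs with the highest score carry the same diagram. The output $Y$ is therefore a well-defined step function with values in $\mathcal K$, and it is symmetric in the inputs.

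Along a convergent sequence of samples, the maximizers at a fixed time are eventually among the maximizers of the limit. The outputs thus converge almost everywhere. By dominated convergence they converge for $\ell$, hence for the CED.

By (2) and (3), it remains to prove $\mathrm{CED}(Y,P^b)\le C\Delta(K+\lambda)\delta$ for each $b$. If $\delta<1$, then
$$\ell(Y,P^b)\le\sum_a\ell(P^a,P^b)\le n\delta.$$
Assume from now on that $\delta\ge1$.

Let $\pi_a(t)$ be the first sum in (5). Call a pair $(a,a')$ *far* if $\ell(P^a,P^{a'})\ge2\lambda\delta$. Over all samples with $\delta\ge1$ and all their far pairs, the differences $\pi_a-\pi_{a'}$ form a compact set of nonzero polynomials. On such a set, the measure of $\{t\in[0,T]:|\pi(t)|\le\gamma\}$ tends to zero uniformly as $\gamma\to0$, as one sees by covering the set with finitely many small supremum-norm balls.

We can thus fix $\theta$ so that, for each sample and outside a set of times of measure at most $\Delta$, the scores order every far pair strictly as the $\pi_a$ do.

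Let $Y^*$ copy, at time $t$, the first input maximizing $\pi_a(t)$. Outside the exceptional set, the inputs copied by $Y$ and $Y^*$ do not form a far pair. Therefore
$$\ell(Y,Y^*)\le C+2n^2\lambda\delta\le C\lambda\delta .$$

The TVPD $Y^*$ switches input at most $n^2K$ times, at roots of nonzero differences $\pi_a-\pi_{a'}$. To compare it with $P^b$, match each subdivision containing a switch to the subdivision of the same index, at cost at most $C$.

The other indices form at most $n^2K+1$ intervals $I$, on each of which $Y^*$ equals a single $P^a$. On $I$, use the pairs of a least-cost assignment from $P^a$ to $P^b$ that have both ends in $I$. Offsets are at most $\delta$, so at most $3\delta$ indices of $I$ remain unmatched on each side. The cost on $I$ is at most $7\delta$.

Hence $\mathrm{ed}(Y^*,P^b)\le C(K+1)\delta$. We conclude by (2) and the triangle inequality. ∎

For two assignments $F,F'$ between copies of $[N]$, let $Z(F,F')$ be the set of indices that occur in no common pair of $F$ and $F'$, on either side.

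**Lemma B.5.** *There is a set $S$ of at most $\lceil\sqrt M\log M\rceil$ frames with the following property. If $P,Q\in\mathcal P$ agree on $S$, and $F,F'$ are assignments from $P$ to $Q$ of cost at most $\gamma$, where $\gamma\ge1$, then*
$$\sum_{i\in Z(F,F')}d(P_i,Q_i)\le C\gamma\sqrt M\log M .$$

*Proof.* **Threads.** Form the bipartite graph with edge set $F\cup F'$, and remove the common pairs together with their endpoints. All degrees are at most two. There is no cycle, since on a cycle $F$ and $F'$ would be distinct increasing bijections between the same finite sets. Each component is thus a path, possibly a single vertex, with an end left unmatched by $F$ or $F'$.

Replace each path by $r$ *threads*, one for each position of a frame within a subdivision. Every frame in a subdivision indexed by $Z(F,F')$ appears in the threads on both sides.

**Choice of $S$.** Fix a $(1/M)$-net $\mathcal N$ of $\mathcal K$ of size at most $M^C$. A *description of size $k$* consists of:

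- two assignments $F,F'$, each with at most $k$ unmatched indices;
- a cutting of their threads into at most $k$ arcs;
- a label in $\mathcal N$ for each arc;
- a power of two $\mu\in[1/M,1]$.

It determines the set $A$ of those frames, in subdivisions indexed by $Z(F,F')$, whose labels on the two sides are more than $4\mu$ apart.

An assignment is determined by its unmatched indices, and a cutting by its cut edges. There are therefore at most $M^{C_1k}$ descriptions of size $k$, for a constant $C_1$.

Draw $\lceil\sqrt M\log M\rceil$ frames independently and uniformly. They miss a given set of at least $(C_1+2)k\sqrt M$ frames with probability at most $M^{-(C_1+2)k}$. Since $\sum_{k\ge1}M^{-2k}<1$, we can fix $S$ so that, for every $k$ and every description of size $k$,
$$A\cap S=\emptyset\quad\Longrightarrow\quad|A|\le Ck\sqrt M.\tag{10}$$

**The estimate.** Let $P,Q,F,F'$ be as in the statement. There are at most $2r\gamma$ threads, and their total $W_2$-length is at most $2r\gamma$.

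Fix a power of two $\mu\in[1/M,1]$. Along each thread, start a new arc whenever the current diagram is more than $\mu$ away from the first diagram of the current arc. This produces at most $2r\gamma+2r\gamma/\mu\le4r\gamma/\mu$ arcs. Label each arc by a net point nearest to its first diagram. We obtain a description of size $\lceil4r\gamma/\mu\rceil$, in which every diagram is within $2\mu$ of its label.

Its set $A$ misses $S$, because $P$ and $Q$ agree there. It contains every frame of the subdivisions in $Z(F,F')$ on which $P$ and $Q$ are more than $8\mu$ apart. By (10), there are at most $Cr\gamma\sqrt M/\mu$ such frames.

Frames where the distance is at most $16/M$ contribute at most $16$ to the sum of the distances. On any other frame, the distance lies in $(8\mu,C\mu]$ for one of the $O(\log M)$ values of $\mu$. The sum over the frames concerned is thus at most $Cr\gamma\sqrt M\log M$. Dividing by $r$ gives the claim. ∎

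**Proposition B.6.** *For the signatures of Sec. III-C, if $\delta\ge1$ and $\Psi_a=\Psi_b$, then $\ell(P^a,P^b)\le C\delta\sqrt M\log M$.*

*Proof.* Assume $a\ne b$, and recall that $w=\lceil\sqrt N\rceil$. Every star of positive probability has total cost at most $\gamma=(n+1)\delta$. If $\gamma>w$, then $\ell(P^a,P^b)\le CN\le C\gamma w$, which suffices. Assume $\gamma\le w$, so that all offsets of the $f_{a'}$ are at most $w$ in absolute value.

Each such star $\sigma$ gives an assignment $F_\sigma=f_b\circ f_a^{-1}$ from $P^a$ to $P^b$, of cost at most $\gamma$. Since $\Theta$ is injective, $P^a$ and $P^b$ agree on $S$. By Lemma B.5, any two such stars satisfy
$$\sum_{i:\,F_\sigma(i)=i}d(P^a_i,P^b_i)+\sum_{i\in Z(F_\sigma,F_{\sigma'})}d(P^a_i,P^b_i)\le C\gamma\sqrt M\log M.\tag{11}$$
We show that, for independent $\sigma,\sigma'$, most indices appear on the left with probability bounded below.

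For a block $J$, let $J^+$ be the set of integers within $2w$ of $J$. Call $\sigma$ *calm at $J$* if $J^+$ lies in the domain and in the image of both $f_a$ and $f_b$. Each unmatched index, and each end of $[N]$, affects a bounded number of blocks. So a star is calm at all but $C\gamma$ blocks.

Call $J$ *good* if $\sigma$ is calm at $J$ with probability at least $1-1/(4n^2)$. By Markov's inequality, at most $C\gamma$ blocks are not good. They contribute at most $C\gamma w$ to $\ell(P^a,P^b)$.

Suppose that $\sigma$ is calm at $J$. Consecutive indices within $w$ of $J$ have consecutive images under $f_a$, since a skipped image would lie in $J^+$. So $f_a$ is the translation by $g_a$ on these indices, and likewise for $f_b$. With $h=g_b-g_a$, it follows that
$$F_\sigma(i)=i+h,\qquad F_\sigma^{-1}(i)=i-h\qquad(i\in J).\tag{12}$$

For every star, the integer $\xi=\mathrm{rk}_b(\sigma,J)-\mathrm{rk}_a(\sigma,J)$ has the sign of $h=g_b-g_a$, and $|\xi|\le n-1$. Its expectation is zero, as $\Psi_a=\Psi_b$. Therefore $\Pr(\xi<0)\le(n-1)\Pr(\xi\ge0)$, which gives $\Pr(h\ge0)\ge1/n$. Symmetrically, $\Pr(h\le0)\ge1/n$.

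Let $J$ be good. With probability at least $1/n^2-2/(4n^2)=1/(2n^2)$, both $\sigma$ and $\sigma'$ are calm at $J$ and their offsets satisfy $h\ge0\ge h'$. In that event, (12) leaves two cases. If $h=0$, then $F_\sigma$ fixes every index of $J$. If $h>0$, then $h\ne h'$, so $J\subset Z(F_\sigma,F_{\sigma'})$.

Taking expectations in (11) now bounds the contribution of the good blocks by $C\gamma\sqrt M\log M$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Propositions B.4 and B.6 give the ratio $CM\log^2M$. Since $\ell\le CN$, Proposition B.4 with $K=0$ and $\lambda=CN$ gives the ratio $CN^2$.

Now let $P,Q\in\mathcal P_V$, and let $f$ be an assignment between them of cost at most $\delta$. For a matched index,
$$d(P_i,Q_i)\le d(P_i,Q_{f(i)})+d(Q_{f(i)},Q_i).$$
Bound the last term by the sum of the steps $d(Q_j,Q_{j+1})$ between $i$ and $f(i)$. Each step is used by at most $2\delta$ indices, and the steps sum to at most $V$. Unmatched indices contribute at most $C\delta$. Thus $\ell(P,Q)\le(C+2V)\delta$, and Proposition B.4 with $K=0$ gives the ratio $CV^2$. ∎

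### Lower bound for geodesics

**Proposition B.7.** *Let $k\ge2$, $D=3^k$ and $N\ge8D^4$. Every interpolation scheme $\Gamma$ has stretch at least $ck$.*

*Proof.* **Step 1: the inputs.** Put $\xi_0=\frac12$ and $b_0=-1$. For $1\le m\le2k$, put $\xi_m=3^{-m}$ and $b_m=1$. Let $a_m(s)=|1-b_me^{2\pi\mathrm i\xi_ms}|$. We need two facts.

(a) For each $m$, $\sum_{l=1}^ka_m(3^l)\le\pi$. Indeed, the terms vanish if $m=0$ or $l\ge m$, and are otherwise at most $2\pi3^{l-m}$.

(b) For each integer $s$ with $|s|\le D^2/2$, some $m=m(s)$ has $a_m(s)\ge1$. For $s=0$, take $m=0$. Otherwise take the least $m$ with $3^m\ge2|s|$, so that $|s|/3^m\in(\frac16,\frac12]$.

Cut the first $8D^4$ indices into $D^2$ windows of length $8D^2$, and put $\varepsilon=k/(8D^3)$. A parameter $y$ gives a probability vector $(y_{J,m})_{0\le m\le2k}$ for each window $J$. The parameters form a compact convex set.

For $j\in J$, let the $j$-th subdivisions of $P_y$ and $Q_y$ be constant, equal to $X_{v_j}$ and $X_{v'_j}$, where
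$$v_j=\varepsilon\sum_my_{J,m}e^{2\pi\mathrm i\xi_mj},\qquad v'_j=\varepsilon\sum_my_{J,m}b_me^{2\pi\mathrm i\xi_mj}.$$
After the last window, put $v_j=v'_j=0$.

Consider the assignment $j\mapsto j+3^l$, with $l$ uniform in $[k]$. By (a), pairs inside a window have total expected cost at most $8D^4\cdot\pi\varepsilon/k=\pi D$. Pairs leaving a window cost at most $2\varepsilon D^3\le D$ in total. At most $2D$ subdivisions are unmatched. By (2), $\overline{\mathrm{CED}}(P_y,Q_y)\le CD$ for every $y$.

It therefore suffices to refute the assumption that all paths $\Gamma_y=\Gamma(P_y,Q_y,\cdot)$ have $\overline{\mathrm{CED}}$-length at most $\Lambda=kD/4$.

**Step 2: the assignment induced by a path.** By uniform continuity, choose $0=\tau_0<\dots<\tau_I=1$ and $\gamma>0$ such that
$$\overline{\mathrm{CED}}(\Gamma_y(\tau_i),\Gamma_y(\tau_{i+1}))\le\tfrac15,\qquad\overline{\mathrm{CED}}(\Gamma_y(\tau_i),\Gamma_{y'}(\tau_i))\le\tfrac15$$
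for all $i$ and all $y,y'$ with $\|y-y'\|<\gamma$.

For each $y$, fix optimal assignments between consecutive $\Gamma_y(\tau_i)$, and follow each subdivision of $P_y$ through them. It *survives* if it is always matched and the distances $d$ along its track sum to at most $\frac12$. Its norm then stays at least $\frac32$.

Every other track accounts for at least $\frac12$ in the sum of the inequalities (1), so there are at most $2\Lambda$ of them. The survivors define an assignment $f_y$ from $P_y$ to $Q_y$ with
$$\sum_{j\in\operatorname{dom}f_y}|v_j-v'_{f_y(j)}|\le\Lambda.\tag{13}$$
It has at most $2\Lambda$ unmatched indices on each side, so its offsets are at most $2\Lambda\le D^2/2$ in absolute value.

Call a window *clean for $y$* if $f_y$ is defined on all of it and is a translation there. Any other window contains an unmatched index, or its image skips one. So at most $4\Lambda$ windows are not clean.

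**Step 3: nearby parameters agree.** Let $\|y-y'\|<\gamma$, and suppose that $j$ survives for both. We claim that the soft indices of its two tracks differ by at most $\frac15$ at every $\tau_i$. Both equal $j$ at $\tau_0$.

If the claim holds at $\tau_i$, Lemma B.1 shows that they differ by at most $\frac35$ at $\tau_{i+1}$. An optimal assignment from $\Gamma_y(\tau_{i+1})$ to $\Gamma_{y'}(\tau_{i+1})$ matches the first tracked subdivision to a subdivision of norm at least $1$, changing the soft index by at most $\frac15$. This partner is within $\frac45$ of the second tracked subdivision in soft index. By Lemma B.1 the two coincide, which proves the claim.

At $\tau_I$ the soft indices are the integers $f_y(j)$ and $f_{y'}(j)$, so these are equal. In particular, a window that is clean for both parameters has the same offset for both.

**Step 4: a fixed point.** Define the *response* $\mathcal R(y)$ as the following parameter. On a window that is clean for $y$ with offset $s$, it puts all its mass on $m(s)$. On other windows it puts all its mass on $0$.

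Cover the parameter set by finitely many open balls of radius $\gamma$, with centers $y^\iota$ in that set, and take a subordinate partition of unity $\varphi_\iota$. By Brouwer's theorem, some $y$ satisfies
$$y=\sum_\iota\varphi_\iota(y)\,\mathcal R(y^\iota).$$

Let $J$ be clean for this $y$, with offset $s$. By Step 3,
$$y_{J,m(s)}\ge\sum_{\iota:\ J\text{ clean for }y^\iota}\varphi_\iota(y).$$

There are $6D^2$ consecutive indices $j$ with $j,j+s\in J$. The characters $e^{2\pi\mathrm i\xi_mj}$ are orthogonal over these indices, since their frequencies are distinct multiples of $1/(2D^2)$ in $(0,1)$. Correlating $v_j-v'_{j+s}$ with the character $m(s)$, and using (b), gives
$$\sum_{j\in J}|v_j-v'_{j+s}|\ge6D^2\varepsilon\,y_{J,m(s)}.$$

For each $\iota$, at least $D^2-8\Lambda\ge D^2/2$ windows are clean for both $y$ and $y^\iota$. Summing over the windows that are clean for $y$, the left side of (13) is at least $3D^4\varepsilon=3kD/8>\Lambda$. This is a contradiction. ∎

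*Proof of Theorem 3.* Every stretch is at least $1$, so we may assume that $N$ is large. For the first claim, apply Proposition B.7 with the largest admissible $k$, which is at least $c\log N$.

If $\Gamma$ is reversible, then $\Gamma(\cdot,\cdot,\frac12)$ is an averaging rule for $n=2$. With the parameters (9), Lemma B.2 and Proposition B.3 give two inputs at distance at most $C\Delta$ whose path reaches distance at least $c\Delta\min\{\sqrt M,N\}$ from both. ∎
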